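# The Deterministic Competitive Ratio of Non-Uniform Reordering Buffer Management Is (1+o(1)) ln k / ln ln k

Claude

*Autonomous unpublished manuscript*

## Abstract

**Arbitrary Costs:** A buffer of size $k$ is used to reorder a sequence of colored objects, and a change to color $c$ in the output costs $b_c$. The best deterministic competitive ratio was known to lie between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\log k/\log\log k)$. We prove that, for unrestricted costs, it is $(1+o(1))\ln k/\ln\ln k$. We also find its asymptotic value against an offline buffer of size $\alpha k$, for every fixed $\alpha>0$. As $k\to\infty$, this value is $1/(1-\alpha)$ for $\alpha<1$, and $\ln k/\ln\frac{\alpha}{\alpha-1}$ for $\alpha>1$.

**Bounded Costs:** The lower bound uses exponentially spread costs, and we show that this is necessary. Suppose that any two costs are within a factor $\gamma\ge16$, and put $\lambda=\min\{\ln k,\ln\ln\gamma\}$. For equal buffer sizes we give a deterministic strategy with ratio
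$$O\left(\sqrt{\log k}+\frac{\lambda}{\log(2+\lambda/\sqrt{\log k})}\right).$$
This is optimal up to a constant factor whenever $\lambda\ge(\log k)^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$.

## Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| $k$, $h$ | Sizes of the online and the offline buffer. |
| $b_c$ | Cost of a run of color $c$. |
| $\gamma$ | Upper bound on the ratio of two costs, at least 16. |
| $\lambda$ | $\min\{\ln k,\ln\ln\gamma\}$. |
| $ALG$ | An online strategy with a $k$-buffer, and its cost. |
| $OPT_h$, $OPT$ | An optimal offline strategy with an $h$-buffer, and its cost. |
| $\rho(k,h)$ | Best deterministic competitive ratio against $OPT_h$. |
| MAP | Maximum Adjusted Penalty [7]. |
| AP, SAP | Aged Penalty and Synchronized Aged Penalty. |

## 1 Introduction

### 1.1 The Model

There is a finite set of colors with positive costs $b_c$. The input is a sequence of $n$ colored objects. In step $\tau$, object $\tau$ enters the buffer, if $\tau\le n$. A strategy with a $k$-buffer then outputs one buffered object, if $k\le\tau<n+k$.

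A *run* is a maximal block of consecutive outputs of one color. A run of color $c$ costs $b_c$, and the goal is to minimize the total cost. The color of the latest output is called *active*. In the *uniform* case all costs are equal.

An output order is feasible for an $h$-buffer exactly when, for every $t$, its $t$-th object is among the first $t+h-1$ input objects. We may therefore let an offline strategy output objects at any time, provided that it never holds more than $h$ of them. To *flush* a color is to output all its buffered objects.

An online strategy is $\rho$-competitive against $OPT_h$ if $ALG\le\rho\cdot OPT_h+\beta$ on all inputs. Here $\beta$ may depend on $k$, $h$ and the costs. We let $\rho(k,h)$ be the infimum of the ratios that deterministic strategies can guarantee for all costs.

### 1.2 Previous Results

Räcke, Sohler and Westermann [8] introduced the problem and obtained the ratio $O(\log^2k)$ in the uniform case. Englert and Westermann [7] proved that MAP is $O(\log k)$-competitive for arbitrary costs. They compare MAP with $OPT_{k/4}$, and then $OPT_{k/4}$ with $OPT_k$.

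Aboud [1] showed that the second comparison can lose a factor $\Omega(\log k)$. He asked whether MAP has a better analysis, and whether another strategy has a better ratio. Bienkowski et al. [6] later proved a related gap on line metrics.

Avigdor-Elgrabli and Rabani [4] improved the ratio for arbitrary costs to $O(\log k/\log\log k)$. Adamaszek, Czumaj, Englert and Räcke [2] obtained $O(\sqrt{\log k})$ in the uniform case, and their bound extends to cost ratios polynomial in $k$. They also proved a lower bound of $\Omega(\sqrt{\log k/\log\log k})$ for deterministic strategies, which holds for uniform costs. For arbitrary costs this left a nearly quadratic gap.

Randomized strategies do much better. Their ratio is $\Theta(\log\log k)$ in the uniform case [2, 5], and $O((\log\log k\gamma)^2)$ in general [3].

### 1.3 Our Contribution

We close the deterministic gap for arbitrary costs, including the leading constant. For every fixed $\alpha>0$, as $k\to\infty$,
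$$
\rho(k,\lfloor\alpha k\rfloor)=(1+o(1))\,F_\alpha(k),\qquad
F_\alpha(k)=\begin{cases}
1/(1-\alpha) & \alpha<1,\\[2pt]
\ln k/\ln\ln k & \alpha=1,\\[2pt]
\ln k/\ln\frac{\alpha}{\alpha-1} & \alpha>1.
\end{cases}
$$
Thus the $O(\sqrt{\log k})$ bound does not extend to arbitrary costs, and the bound of [4] has the optimal order. In the model of Aboud's questions, no deterministic strategy improves on the $O(\log k)$ guarantee of MAP by more than a factor $O(\log\log k)$. Up to an additive constant, our costs are travel costs in a star with edge lengths $b_c/2$. The lower bound therefore applies to reordering buffers on weighted stars, and hence on general metrics.

We also show how large the costs must be for this to happen. We prove the upper bound in $k$ and $\lambda$ stated in the abstract, and a lower bound of $\Omega(\lambda/\log\lambda)$. In particular, the ratio $O(\sqrt{\log k})$ is achievable up to $\gamma=\exp(\exp(\sqrt{\ln k}))$.

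The lower bound uses the two-step plan of [2]: defeat the online strategy with a slightly larger offline buffer, and then shrink that buffer. Geometrically growing packages of a color appear in both [1] and [2]. The new ingredient is a priority rule that lets the adversary rebuild just one evicted color at a time.

Our strategies use penalty counters, as in [8, 7, 4]. Comparing the sizes of successive online runs inside one offline run is an idea of [4]. Evicting colors in classes of similar cost per object is an idea of [2]. We add two devices. Recent objects pay no penalty, which gives the sharp constant. Evictions are aligned to a grid, which gives the dependence on $\gamma$.

In Section 2 we prove the lower bound. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 treats bounded costs.

## 2 Proof of the Lower Bound

Fix a deterministic online strategy $ALG$, a real $R>1$, and integers $1\le s_0<s_1<\dots<s_{r-1}\le k$ with $s_\ell\ge Rs_{\ell-1}$.

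Define:
$$S=\sum_{\ell=0}^{r-1}s_\ell,\qquad H=\frac{kR}{R-1},\qquad K=\lfloor H/s_0\rfloor+2 .$$
The colors are $0,1,\dots,K$, and $b_c=k^{2c}$. Color $0$ serves as a filler.

Every other color is either *live* or *dead*. Initially all are dead, and a color may live many times. A live color has a *level* $\ell$ and a *size*, which is the number of its objects issued in its current life. It is *settled* if its size is $s_\ell$.

At most one unsettled live color has level $0$, and we call it the *seed*. At most one has a positive level, and we call it the *focus*.

**Issuing an object.**

1. If there is a focus and it is not active in $ALG$, issue the focus color.
2. If the focus is active in $ALG$, issue color $0$.
3. If there is no focus, issue the seed color. If there is no seed, first turn a dead, non-active color into one, with level $0$ and size $0$.

**Reacting when $ALG$ begins a run of a live color $c$.**

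1. Raise the level of $c$ by one.
2. If the level is now $r$, then $c$ dies *naturally*.
3. Otherwise $c$ is now unsettled. If a different color is the focus, the cheaper of the two dies *prematurely* and the other is the focus. If not, $c$ is the focus.

The game stops immediately after the $n$-th arrival.

**Lemma 1.** *The adversary is well defined and never issues the active color. At all times the total size of the settled colors is at most $H$.*

*Proof.* The first two issuing rules avoid the active color. A seed is not active when it is created, and it stops being a seed when $ALG$ switches to it. So the third rule avoids the active color as well.

A settled color of level $0$ has all $s_0$ objects of its current life in the online buffer. Consider a settled color of level $\ell\ge1$. Its latest run began when its size was at most $s_{\ell-1}$, and all its later objects arrived after that run ended. Hence at least $s_\ell-s_{\ell-1}\ge(1-1/R)s_\ell$ of its objects are in the online buffer. Summing over the settled colors gives the bound $H$.

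When a new seed is needed, all live colors are settled, so there are at most $K-2$ of them. At least one of the remaining colors is not active. □

**Lemma 2.** *Let $x\in[0,1]$ and $h\ge(1-x)H+3S+1$. The competitive ratio of $ALG$ against $OPT_h$ is at least*
$$\left(\frac1r+x+\frac3k\right)^{-1}.$$

*Proof.* We construct an offline solution. It outputs every filler immediately, flushes a color whenever it dies, and flushes everything at the end. It also makes some extra flushes, which we now choose.

Each time a color $c$ becomes settled at a level $\ell$, we define an interval of level $\ell$ and cost $b_c$. The interval consists of the subsequent arrivals that occur before $c$ changes its level. Let $N_\ell(\tau)$ be the number of intervals of level $\ell$ that contain arrival $\tau$. For each level consider the linear program
$$
\begin{array}{rll}
\text{minimize} & \sum_J \mathrm{cost}(J)\,y_J & \\
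\text{subject to} & \sum_{J\ni\tau}y_J\ge\lfloor xN_\ell(\tau)\rfloor & \forall\tau,\\
& 0\le y_J\le1 & \forall J,
\end{array}
$$
where $J$ ranges over the intervals of that level. The assignment $y_J=x$ is feasible. The ones in each column of the constraint matrix are consecutive, so the matrix is totally unimodular and there is an integral optimum [9]. For each interval chosen by this optimum, we flush its color at the moment it becomes settled.

*Feasibility.* Consider arrival $\tau$. A color with a chosen interval containing $\tau$ occupies no space. By Lemma 1, the other colors that were settled before this arrival occupy at most
$$\sum_\ell s_\ell\bigl((1-x)N_\ell(\tau)+1\bigr)\le(1-x)H+S$$
places. The seed, the focus and a possible filler, including the new object, occupy at most $2S+1$ places. The total is at most $h$.

*Cost.* Put $B=\sum_cb_c$. The final flushes cost at most $B$.

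Every interval ends either with a new online run of its color or with the end of the game. The intervals therefore have total cost at most $ALG+B$, and the extra flushes cost at most $x(ALG+B)$.

A natural death follows $r$ online runs in the same life. Natural deaths therefore cost at most $ALG/r$.

Charge each filler to the latest online run of the current focus $f$. Charge each premature death in the same way, where $f$ is the focus after the reaction. Each charge is at most $b_f/k^2$.

Fix a run of $f$. By Lemma 1 it lasts at most $k$ steps, so it is charged for at most $k$ fillers. After that, as long as the run can still be charged, every arrival has color $f$. There are at most $s_{r-1}\le k$ such arrivals. Each of these at most $2k$ arrivals is preceded by at most one death. The run therefore receives at most $3k$ charges, whose sum is at most $3b_f/k$.

Altogether,
$$OPT_h\le\left(\frac1r+x+\frac3k\right)ALG+2B .$$
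Every online run has length at most $k$, so $ALG\to\infty$ as $n\to\infty$, while $B$ is fixed. □

**Theorem 3.** *For every fixed $\alpha>0$, $\rho(k,\lfloor\alpha k\rfloor)\ge(1-o(1))F_\alpha(k)$.*

*Proof.* Case 1: $\alpha\le1$. Take
$$R=\lceil\ln k\rceil,\qquad s_\ell=R^\ell,\qquad r=\lfloor\log_R(k/8)\rfloor,\qquad x=1-\alpha+2/R .$$
Then $(1-x)H\le\alpha k-k/R$ and $S\le2R^{r-1}\le k/(4R)$. So Lemma 2 applies for large $k$, and gives the ratio $(1-\alpha+1/r+2/R+3/k)^{-1}$. The claim follows because $r=(1-o(1))\ln k/\ln\ln k$ and $r=o(R)$.

Case 2: $\alpha>1$. Fix any $R>\alpha/(\alpha-1)$, so that $H/k$ is a constant smaller than $\alpha$. Take
$$s_0=1,\qquad s_\ell=\lceil Rs_{\ell-1}\rceil,\qquad r=\lfloor\log_R(k/\ln k)\rfloor,\qquad x=0 .$$
Then $S=O(R^r)=o(k)$, and Lemma 2 gives the ratio $(1-o(1))\ln k/\ln R$. Finally let $R$ tend to $\alpha/(\alpha-1)$. □

## 3 The Algorithm

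The algorithm has an integer parameter $1\le d<k$. Object $i$ is *old* at step $\tau$ if $\tau-i\ge d$. Let $u_c$ be the number of old objects of color $c$ in the buffer. A full buffer contains at least $k-d$ old objects.

The algorithm keeps a *clock* and a counter $P_c$ for every color, all initially zero. While the clock advances, $P_c$ grows at rate $u_c$. A color is *ripe* if $P_c\ge b_c$. An output step proceeds as follows.

1. If the active color is present in the buffer, keep it.
2. Otherwise, if $\tau\le n$, call the selection rule, which returns a ripe color $c$. Make $c$ active and put $P_c\leftarrow0$.
3. Otherwise make any buffered color active.
4. Output the earliest buffered object of the active color.

Only the selection rule moves the clock.

**Selection rule of AP.** If no color is ripe, advance the clock until one is. Return a ripe color.

The clock stands still during a run. A ripe color has therefore collected its counter since its last run ended, and it has an old object in the buffer.

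## 4 Analysis

The definitions and Lemmas 4 and 5 hold for any selection rule. We use them again in Section 5.

Write $OPT=OPT_h$. We may assume that $OPT$ outputs the objects of each color in their order of arrival. An online run is *paid* if it starts in line 2. Let $C$ be the total cost of the paid runs, and let $B\le OPT$ be the sum of $b_c$ over the colors that occur in the input. Each color has at most one unpaid run, so $ALG\le C+B$.

All quantities below are measured after the arrival and before the outputs of a step.

Define:

- $D_c$ is the number of objects of color $c$ that $ALG$ has output, minus the number that $OPT$ has output.
- $Z$ is the final value of the clock.
- $L=\int\sum_c\max(D_c,0)\,dz$ and $M=\int\sum_c\max(-D_c,0)\,dz$, where the integrals are over clock time.

Whenever the clock moves, $ALG$ holds $k$ objects and $OPT$ holds at most $h$. Thus $\sum_cD_c\le h-k$, and
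$$L\le M+(h-k)Z. \tag{1}$$

An object is *overdue* if $OPT$ has output it and $ALG$ has not. The integrand of $M$ is the number of overdue objects. The resets of $P_c$ divide the execution into *cycles* of color $c$. The cycle of a paid run is the one that ends when the run begins.

**Lemma 4.** *Let $I$ be an offline run of color $c$. If an online run of $c$ begins while an object of $I$ is overdue, then it outputs all the remaining objects of $I$. Consequently, the clock time during which $I$ has an overdue object lies in a single cycle of $c$.*

*Proof.* The online run reaches the overdue object and outputs it at a later step than $OPT$ did. Since $OPT$ outputs the following objects of $I$ in consecutive steps, each of them has arrived by the time $ALG$ needs it. So the online run continues through the end of $I$. For the second statement, apply this to the first online run of $c$ after a clock advance during which $I$ has an overdue object. □

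Assign each paid run to the offline run $I$ that contains its first object. We call it

- *early*, if it begins no later than $I$ does;
- *late*, if its first object is overdue when it begins;
- *concurrent*, otherwise.

By Lemma 4, at most one run assigned to $I$ is late. For a paid run $j$ of color $c$, let $n_j$ be the number of objects of color $c$ in the online buffer when it begins. Let $D_j$ be the value of $D_c$ at that time.

We attach a *quotient* $q_j$ to most runs.

- Number the early runs assigned to $I$ as $1,2,\dots$, and put $S_j=n_1+\dots+n_j$. For $j\ge2$ put $q_j=S_j/S_{j-1}$.
- Separately number the concurrent runs assigned to $I$ as $1,\dots,s$. For $2\le j<s$ put $q_j=D_{j-1}/D_j$.

At most four runs assigned to $I$ have no quotient.

**Lemma 5.** *All quotients are well defined and exceed $1$. For each offline run, $S_j\le h$ for all its early runs, and the product of its concurrent quotients is at most $h/d$. During the cycle of a run of color $c$ with quotient $q_j$, color $c$ contributes at least $b_c/(q_j-1)$ to $L$.*

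*Proof.* From the first clock advance in the cycle of run $j$ until that run begins, $ALG$ outputs no object of color $c$. In this period $u_c\le n_j$ and $D_c\ge D_j$. The cycle therefore takes clock time at least $b_c/n_j$, and contributes at least $b_cD_j/n_j$ to $L$. We show that $D_j/n_j\ge1/(q_j-1)$. Note that $D_j+n_j\le h$, since this is the number of objects of color $c$ held by $OPT$.

Case 1: early runs. When run $j$ begins, $OPT$ has output no object of $I$. The preceding early runs lie inside $I$ and contain at least $S_{j-1}$ objects. Hence $D_j\ge S_{j-1}$. This gives $S_j\le h$ and $D_j/n_j\ge S_{j-1}/(S_j-S_{j-1})=1/(q_j-1)$.

Case 2: concurrent runs. Here $D_j\ge0$. Let $j\ge2$, and let $g$ be the number of steps between runs $j-1$ and $j$ in which $ALG$ outputs other colors. From the start of run $j-1$ to the start of run $j$, $OPT$ is outputting $I$. So $D_{j-1}-D_j=g$.

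At the first of these $g$ steps the online buffer has no object of color $c$. When run $j$ begins it has $n_j$ of them, and one is old. Hence $g\ge\max(n_j,d)$. It follows that $D_j\ge d$ for $j<s$, so the product of the quotients telescopes to at most $h/d$. Also $D_j/n_j\ge D_j/(D_{j-1}-D_j)=1/(q_j-1)$. □

**Theorem 6.** *For every fixed $\alpha>0$, AP with $d=\lceil k/\ln k\rceil$ is $(1+o(1))F_\alpha(k)$-competitive against $OPT_{\lfloor\alpha k\rfloor}$.*

*Proof.* In AP the counter $P_c$ never exceeds $b_c$. The sum of the counters grows at a rate between $k-d$ and $k$. Therefore
$$C\le kZ,\qquad (k-d)Z\le C+B. \tag{2}$$
Objects that are not old contribute at most $dZ$ to $M$. By Lemma 4, the old overdue objects of an offline run of color $c$ pay into $P_c$ within one cycle, so they contribute at most $b_c$. Thus $M\le OPT+dZ$, and (1) gives
$$L\le OPT+(h-k+d)Z. \tag{3}$$

Case 1: $\alpha<1$. Since $L\ge0$, (2) and (3) give
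$$ALG\le\frac{k}{k-h-d}\,OPT+B,$$
as required.

Case 2: $\alpha\ge1$. Let $\theta\cdot OPT$ be the total cost of the runs that have a quotient. Then $ALG\le C+B\le(\theta+5)OPT$, so we may assume that $\theta\ge\ln k/\ln\ln k$.

Put $\Lambda=\ln(h^2/d)=(1+o(1))\ln k$. By Lemma 5, the sum of $\ln q_j$ over the runs assigned to one offline run is at most $\Lambda$. The cost-weighted mean of $\ln q_j$ is therefore at most $\Lambda/\theta$. The function $t\mapsto1/(e^t-1)$ is convex and decreasing on $t>0$. By Jensen's inequality, Lemma 5, (2) and (3),
$$\frac{\theta}{e^{\Lambda/\theta}-1}\le\frac{L}{OPT}\le1+\frac{h-k+d}{k-d}(\theta+5).$$
Dividing by $\theta$ gives $1/(e^{\Lambda/\theta}-1)\le\alpha-1+\varepsilon_k$, for some $\varepsilon_k=\Theta(\ln\ln k/\ln k)$. Hence
$$\theta\le\frac{\Lambda}{\ln\left(1+\frac1{\alpha-1+\varepsilon_k}\right)}.$$
For $\alpha=1$ the denominator is $(1-o(1))\ln\ln k$. For $\alpha>1$ it tends to $\ln\frac{\alpha}{\alpha-1}$. □

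Theorems 3 and 6 prove the formula in Section 1.3. Note that AP does not depend on $\alpha$, and that for $\alpha\ge1$ it needs no additive constant.

## 5 The Bounded Cost Case

In this section $h=k$, the buffer size $k$ is large, and any two costs are within a factor $\gamma$.

The adversary of Section 2 rebuilds every evicted color at once or lets it die. We now evict similar colors together. The buffer then has no room to rebuild all of them at once, and the waiting increases $L$.

Define:
$$m=\lfloor\log_2k\rfloor+1,\qquad d=\lceil k/m^3\rceil,\qquad w_c=2^{\lfloor\log_2b_c\rfloor}.$$
We call $w_c$ the *weight* of color $c$ and of its runs. If $u_c\ge1$, the *index* of $c$ is $i_c=\lfloor\log_2u_c\rfloor$, and its *period* is $w_c/2^{i_c}$. The color is *large* if $u_c\ge d$.

**Selection rule of SAP.**

1. If no color is marked, mark all large ripe colors.
2. If still no color is marked, advance the clock to the first strictly later value at which some ripe color is large, or has a period of which the clock value is an integer multiple. Mark all such colors.
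3. Unmark one marked color and return it.

This rule does not need to know $\gamma$. Each paid run comes from a mark, and the clock does not move between the two. We give the run the clock value, the index and the largeness of its color at the time of the mark.

Put $Q=OPT+C/m^2$.

**Lemma 7.** *For SAP, $dZ=O(Q)$ and $L=O(Q)$.*

*Proof.* Within a cycle the index of $c$ does not decrease. While $c$ is ripe with index $i$, the clock advances by at most $w_c/2^i$, so $P_c$ grows by at most $2w_c$. Thus $P_c\le(2m+1)b_c$ at all times. It follows that $(k-d)Z\le(2m+1)(C+B)$, and so $dZ=O(Q)$.

By (1), $L\le M$. During a clock advance at step $\tau$, we split the overdue objects into three groups.

The first group consists of those that $OPT$ output at step $\tau-d$ or later. It contributes at most $dZ$ to $M$. All other overdue objects are old.

The second group consists of the remaining overdue objects of the offline run that contains step $\tau-d$. The times at which this group has fewer than $d$ objects contribute at most $dZ$. At other times its color $c$ is large, so the clock moves only while $P_c<b_c$. By Lemma 4, these times contribute at most $b_c$ per offline run.

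The third group consists of the objects of offline runs that ended before step $\tau-d$. Such a run, of color $c$, has a fixed number $\nu\le u_c$ of overdue objects until $ALG$ outputs them all. Suppose $\nu>0$. The color is ripe within clock time $b_c/\nu$. Its period divides $w_c/2^{\lfloor\log_2\nu\rfloor}\le2b_c/\nu$, so it is marked within that much further clock time. The run contributes at most $3b_c$.

Altogether $M\le4\,OPT+2dZ=O(Q)$. □

The *chain* of an offline run is the sequence of early runs assigned to it, cut off just before the first large one, if there is one. A run in a chain is *linked* if it is not the last one in the chain. Suppose that a linked run $j$ has weight $w_j$, index $i$ and clock value $z$, and that its successor has index $i'$ and clock value $z'$. Put
$$t_j=\frac{2^i(z'-z)}{w_j},\qquad \delta_j=|i'-i|.$$
The color must ripen again, so $z'-z>w_j/2^{i'+1}$. That is,
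$$t_j>2^{\,i-i'-1}. \tag{4}$$

**Lemma 8.** *The paid runs that are not linked have total cost $O(Q\log m)$. Over the linked runs, $\sum_jw_jt_j=O(Q)$ and $\sum_jw_j\delta_j=O(mQ)$.*

*Proof.* Fix an offline run. Set aside the last run of its chain, its first large early run, its first and last concurrent runs, and its late run. Every other unlinked run assigned to it has a quotient. The early ones among them have $S_{j-1}\ge d$, so by Lemma 5 the product of all these quotients is at most $(k/d)^2$. Hence $O(\log m)$ of them are at least $2$. A run with quotient below $2$ costs no more than its cycle contributes to $L$. With Lemma 7 this proves the first statement.

During the cycle of the successor of a linked run of index $i$, we have $D_c\ge2^i$, as in Case 1 of Lemma 5. So $\sum_jw_jt_j\le L=O(Q)$.

If the index decreases along a link, then (4) gives $t_j>2^{\delta_j-1}\ge\delta_j$. Along a chain the total increase of the index exceeds the total decrease by at most $m$. Hence $\sum_jw_j\delta_j\le m\cdot OPT+2L=O(mQ)$. □

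A *burst* is the set of all non-large paid runs with a given weight, index $i$ and clock value. If it has $N$ runs, its *mass* is $N2^i$. Its colors were marked at the same moment, so its mass is at most $k$. For a linked run $j$, let $y_j$ be the mass of its successor's burst divided by the mass of its own burst.

Define:
$$A=\lambda+100\sqrt m,\qquad J=\lceil m/A\rceil,\qquad G=\ln\frac{A}{50J},\qquad v_j=At_j+\frac{\delta_j}{J}.$$
For large $k$ we have $A\le m$. Hence $J\le2m/A$ and $G\ge\ln\frac{A^2}{100m}>4$.

The next lemma says that the colors of a burst must, on average, wait long, change their index by a lot, or move into bursts of larger mass.

**Lemma 9.** *If a burst has $N$ runs, of which $N'$ are linked, then the sum over its linked runs satisfies*
$$\sum_j(v_j+\ln y_j)\ge GN'-N .$$

*Proof.* Let the burst have weight $w$, index $i$ and clock value $z$. Fix $t,y>0$ and an index $i'$. We count the links with $t_j\le t$ and $y_j\le y$ whose successor has index $i'$.

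The clock value of such a successor is a multiple of $w/2^{i'}$ in $(z,z+tw/2^i]$. There are at most $t2^{i'-i}+1$ such multiples. If any such link exists, this number is at most $3t2^{i'-i}$ by (4). Each of the target bursts has at most $yN2^{i-i'}$ runs. So there are at most $3tyN$ such links.

Let $a\ge1$ be an integer. If $v_j\le a$, then $t_j\le a/A$, and at most $2aJ+1\le3aJ$ values of $i'$ are possible. So at most $9a^2yNJ/A$ links have $v_j\le a$ and $y_j\le y$. Grouping the links by $a=\lceil v_j\rceil$, we get for every $s>0$
$$\bigl|\{j:\ y_je^{v_j}\le s\}\bigr|\le\frac{9sNJ}{A}\sum_{a\ge1}a^2e^{1-a}\le\frac{50sNJ}{A}=sNe^{-G}.$$
The $p$-th smallest of the numbers $y_je^{v_j}$ is therefore at least $pe^G/N$. Taking logarithms and summing,
$$\sum_j(v_j+\ln y_j)\ge GN'+\ln\frac{N'!}{N^{N'}}\ge GN'-N .\qquad\square$$

**Theorem 10.** *Let $h=k$, and let any two costs be within a factor $\gamma\ge16$. The competitive ratio of SAP is*
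$$O\left(\sqrt{\log k}+\frac{\lambda}{\log(2+\lambda/\sqrt{\log k})}\right).$$
*In the worst case over such costs, every deterministic strategy has ratio*
$$\Omega\left(\sqrt{\frac{\log k}{\log\log k}}+\frac{\lambda}{\log(2+\lambda)}\right).$$

*Proof. Upper bound.* The number $W$ of distinct weights is at most $\log_2\gamma+2$. Put $\mu_0=\max\{1,d/(Wm)\}$. Then $\ln(k/\mu_0)\le\lambda+O(\log m)=O(A)$. Call a burst *light* if its mass is below $\mu_0$, and *heavy* otherwise.

If $\mu_0=1$, there are no light bursts. Otherwise, fix a weight $w$ and an index $i$. There are at most $Z2^i/w$ bursts of this type, and the runs of a light one have total weight below $w\mu_0/2^i$. So all light bursts together have weight at most $Wm\cdot Z\mu_0=dZ=O(Q)$.

Let $C'\ge C/2$ be the total weight of the paid runs, and let $X$ be the total weight of the linked runs in heavy bursts. By Lemma 8,
$$X\ge C'-O(Q\log m). \tag{5}$$

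Define $\hat y_j$ like $y_j$, but with every mass $\mu$ replaced by $\max\{\mu,\mu_0\}$. Then $\hat y_j\ge y_j$ for a run in a heavy burst, and $\hat y_j\ge1$ for a run in a light burst. Along each chain, $\sum_j\ln\hat y_j$ telescopes to at most $\ln(k/\mu_0)$. Summing Lemma 9 over the heavy bursts, with their weights, and using Lemma 8,
$$
\begin{aligned}
GX-C' &\le\sum_{j\text{ linked}}w_j(v_j+\ln\hat y_j)\\
&\le A\cdot O(Q)+\frac{O(mQ)}{J}+OPT\cdot\ln\frac{k}{\mu_0}=O(AQ).
\end{aligned}
$$
Together with (5) and $G>4$, this gives
$$C=O(A/G+\log m)\cdot(OPT+C/m^2).$$
The first factor is $O(m)$, so the term $C/m^2$ can be absorbed into the left side. Hence $ALG=O(A/G+\log m)\cdot OPT$. This is the claimed bound, because $A=\lambda+100\sqrt m$ and $G\ge2\ln(10+\lambda/(10\sqrt m))$.

*Lower bound.* The first term is the bound of [2] for uniform costs. It dominates when $\lambda<3\ln\ln k$. Otherwise put $K_0=\lfloor e^{\lambda/2}\rfloor$ and apply Lemma 2 with
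$$R=\lceil\lambda\rceil,\qquad s_\ell=\lceil k/K_0\rceil R^\ell,\qquad r=\lfloor\log_R(K_0/16)\rfloor,\qquad x=2/R .$$
We have $(1-x)H\le k-k/R$ and $S\le k/(4R)$, so $h=k$ is allowed. The instance has $K\le2K_0+2$. The logarithm of its cost ratio is $2K\ln k=O(e^{5\lambda/6})$, which is at most $e^\lambda\le\ln\gamma$ for large $k$. The resulting competitive ratio is $\Omega(r)=\Omega(\lambda/\log\lambda)$. □

For fixed $\varepsilon>0$ and $\lambda\ge(\log k)^{1/2+\varepsilon}$, both bounds are $\Theta(\lambda/\log\lambda)$. In general they differ by a factor $O(\log\log k)$. The upper bound also shows that forcing the ratio $\Omega(\log k/\log\log k)$ requires $\gamma\ge\exp(k^{\Omega(1)})$.

## 6 Open Problems

1. Intermediate cost ratios: is the upper bound of Theorem 10 tight when $\lambda$ lies between $\sqrt{\log k}$ and $(\log k)^{1/2+o(1)}$?

2. Nearly equal buffers: find the leading constant of $\rho(k,h)$ when $k-h$ is of order $k\ln\ln k/\ln k$, where the first two cases of our formula meet.
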